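# NEURAL NETWORKS AND THE NUMBER OF TRANSLATES IN WIENER'S THEOREM, FOR A CLASS OF SMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wiener's theorem guarantees that the translates of a kernel with zero-free Fourier transform span a dense subspace, but it does not say how many translates a given accuracy requires. This paper answers the question for kernels on $\mathbb R^d$ with Fourier transform $e^{-Q}$, where $Q$ is a smooth real symbol that grows like $|\xi|^\alpha$ and, if $d\ge2$ and $\alpha>1$, satisfies a convexity condition. The signals have compact support and smoothness $s$, and the error is measured over the whole space in $L_p$, $1\le p\le2$. The worst-case error with $N$ translates and unrestricted coefficients is shown to be $N^{-s/\nu+o(1)}$, where $\nu=\max\{d,\alpha,\alpha d/2\}$. The order is exactly $N^{-s/\nu}$ if (i) $d=1$, or (ii) $\alpha\le1$, or (iii) $d\ge3$ and $p=2$. Within this class, the classical exponent $s/d$ survives up to exponential Fourier decay on the line, and up to Gaussian decay in every higher dimension.

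## 1. INTRODUCTION

A network with $N$ copies of one basis function $\psi$ computes

$$u(x)=\sum_{i=1}^N a_i\,\psi(x-t_i),\qquad x,\,t_i\in\mathbb R^d. \tag{1}$$

Ferreira [1] pointed out that, by Wiener's theorem [2], Gaussian networks of this form are dense in $L_1$ and $L_2$ however wide the Gaussian is. He raised the problem of choosing $N$, the coefficients and the knots $t_i$, and of bounding the error. His $O(1/N)$ bound for signals of bounded variation measures the distance to a smoothed signal, so the width must shrink if the signal itself is to be reached. He also remarked that kernels other than the Gaussian could be used.

We study the problem in Wiener's own setting, where the kernel is fixed and the error is measured on the whole space. For the kernels defined in section 2, the number of translates needed to resolve the frequencies $|\xi|\le R$ of a compactly supported signal is governed by

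$$R^d+n+n^{d/2},\qquad n=R^\alpha\asymp\log(1/\hat\psi)\big|_{|\xi|=R}.$$

The first term counts degrees of freedom. The second is the price of undoing the decay of $\hat\psi$ along one direction. The third comes from the curvature of $\log\hat\psi$. An equidistant grid, used as in section 3, spends $R^d+n^d$ knots. The smaller count is obtained by placing the knots on analytic curves.

Section 2 reduces the problem to the construction of peaks in the frequency domain, and sections 3 and 4 construct them. Section 5 shows that each of the three terms is necessary when $1\le p\le2$. Section 6 contains the main result, including the cases in which a logarithmic or $N^\epsilon$ gap remains.

The closest earlier results concern the Gaussian. On the line, Erdélyi [3] proved a Bernstein inequality, with direct and inverse theorems, which identifies the exponent $s/2$; see also [4]. In $d$ variables, Mhaskar [5] obtained the rate $N^{-s/(2d)}$ for weighted smoothness classes. Mhaskar and Poggio [6] note that, for compactly supported signals, this does not match the rate $N^{-s/d}$ known on a cube. The latter rate is available if the kernel may be rescaled [7, 8], or if the problem is periodic [9]. Free widths on an interval are treated in [10]. For translates of an arbitrary function on the torus, Maiorov [11] proved the lower bound $N^{-s/d}$ up to a logarithm.

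Several of our tools are borrowed. Lemma 3 is a weighted form of Hermite's interpolation formula [12]. The use of analytic discs is in the spirit of Poletsky [13], and our curves are relatives of the lacunary Peano curves of Salem and Zygmund [14]. The lower bounds use Nazarov's inequality [15], the counting of sign patterns [11, 16], and the finite rank of the Hankel kernel of an exponential sum, which is applied to Gaussians in [17, 18].

## 2. APPROXIMATION BY SUPERPOSITIONS OF A SINGLE KERNEL

We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. We call $\psi$ a *kernel of order* $\alpha>0$ if $\hat\psi=e^{-Q}$, where $Q\in C^\infty(\mathbb R^d)$ is real and even, and

$$Q(\xi)\ge c|\xi|^\alpha-C,\qquad |\partial^\beta Q(\xi)|\le C_\beta(1+|\xi|)^{\alpha-|\beta|} \tag{2}$$

for every multi-index $\beta$. If $d\ge2$ and $\alpha>1$, we also require that the Hessian satisfy

$$\nabla^2Q(\xi)\ge c|\xi|^{\alpha-2}\,\mathrm{Id}\quad\text{for all large }|\xi|. \tag{3}$$

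Every Gaussian has order 2. On the line, the hyperbolic secant and the logistic density have order 1. The choice $Q=|\xi|^{2j}$ gives the polyharmonic heat kernels, and $Q=(1+|\xi|^2)^{\alpha/2}$ gives a radial kernel of any order.

Let $E_N(f)_p$ be the infimum of $\|f-u\|_{L_p(\mathbb R^d)}$ over all networks (1). We allow complex coefficients; for real $f$ one can take real parts. Put $I=[-1,1]^d$, and let $\omega_k(f,t)_p=\sup_{|h|\le t}\|\Delta_h^kf\|_p$ be the modulus of smoothness.

The positive constants $c,C$ may depend on $\psi$, $d$ and fixed exponents, but never on $N$, the signal, or the scale and position parameters. A function is *bounded in* $\mathcal S$ if each of its Schwartz seminorms is bounded by such a constant.

To examine frequencies of size $\rho\ge1$, put

$$n=\rho^\alpha,\qquad q(\eta)=Q(\rho\eta)/n.$$

By (2),

$$c|\eta|^\alpha-C/n\le q(\eta)\le C(|\eta|+1/\rho)^\alpha. \tag{4}$$

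Each derivative of $q$ is bounded, uniformly in $\rho$, on compact sets that avoid the origin. It is bounded everywhere by a polynomial in $\rho$ and $|\eta|$.

The Fourier transform of (1) is $\hat\psi P$, where $P(\xi)=\sum a_ie^{-it_i\cdot\xi}$ is an *exponential sum with knots* $t_i$. We say that a finite set $T$ *carries a peak* of width $w$ at $\xi_0$, over a compact set $E\subset\{|y|\le2\}$, if there is a $P$ with knots in $T$ such that

$$A(y)=(\hat\psi P)(\xi_0+wy)$$

is bounded in $\mathcal S$ and $|A|\ge c$ on $E$.

**Lemma 1** *Suppose that $T$ carries such a peak. Let $\theta$ be bounded in $\mathcal S$ and supported in $E$. For $L\ge1$ put*

$$\Gamma=\Big\{x\in\tfrac{2\pi}{Lw}\mathbb Z^d:\ |x|\le2\sqrt d+L/w\Big\}.$$

*For every $h\in L_1$ supported in $2I$ there is a network $u$, with knots in $T+\Gamma$ and depending linearly on $h$, such that*

$$\theta(y)\hat h(\xi)-\hat u(\xi)=\sum_{l\in\mathbb Z^d}g_l(y)\,\hat h(\xi+Lwl),\qquad y=\frac{\xi-\xi_0}{w}. \tag{5}$$

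*For every $\kappa>0$, the functions $(L(1+|l|))^\kappa g_l$ are bounded in $\mathcal S$.*

**Proof:** The function $v=\theta/A$ is bounded in $\mathcal S$. Define $v_1$ by $\hat v_1=\chi(\cdot/L)\hat v$, where $\chi$ is smooth, supported in the unit ball, and equal to 1 near 0. Then $v_1$ and $L^\kappa(v-v_1)$ are bounded in $\mathcal S$.

The product $v_1(y)\hat h(\xi)$ is the Fourier transform of a smooth function supported in $|x|\le2\sqrt d+L/w$. By Poisson's formula,

$$P_1(\xi)=\sum_l v_1(y+Ll)\,\hat h(\xi+Lwl)$$

is an exponential sum with knots in $\Gamma$, whose coefficients are proportional to the samples of that function. Take $\hat u=\hat\psi PP_1$. Then (5) holds with $g_0=A(v-v_1)$ and $g_l(y)=-A(y)v_1(y+Ll)$ for $l\ne0$. The bounds follow from $(1+|y|)(1+|y+Ll|)\ge L|l|$. ■

Translation and dilation of a Fourier multiplier preserve its norm. Hence the inverse transform of (5) has $L_p$ norm at most $C_\kappa L^{-\kappa}\|h\|_p$, for $1\le p\le\infty$.

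## 3. EQUIDISTANT KNOTS

A grid can produce one broad peak that covers a whole dyadic band. Condition (3) is not needed here.

**Lemma 2** *There is a constant $K$, a power of two, with the following property. For $\rho\ge1$ and $D=\lceil K^3n\rceil$, the grid $T=\frac2{K\rho}\{-D,\dots,D\}^d$ carries a peak of width $\rho$ at $0$, over $\{1/2\le|y|\le2\}$.*

**Proof:** For $1/4\le|b|\le4$ let

$$p_b(\eta)=\prod_{j=1}^d\left[\frac{\cos((\eta_j-\zeta_j)/K)}{\cos((b_j-\zeta_j)/K)}\right]^{2D},\qquad \zeta_j=b_j+K\arctan\frac{Kn\,\partial_jq(b)}{2D}.$$

Then $p_b(\xi/\rho)$ has knots in $T$. Also $p_b(b)=1$ and $\nabla\log p_b(b)=n\nabla q(b)$. Since $(\log\cos)''\le-1$,

$$\log p_b(\eta)\le n\nabla q(b)\cdot(\eta-b)-Kn|\eta-b|^2$$

on the period cube centered at $\zeta$. In particular $0\le p_b\le e^{C_0n}$ everywhere, with $C_0$ independent of $K\ge1$.

By (4), we can fix $C_1\ge8$ so that $q(\eta)-q(b)-C_0\ge c|\eta|^\alpha$ for $|\eta|\ge C_1$. For $|\eta|\le C_1$ we have

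$$q(\eta)-q(b)-\nabla q(b)\cdot(\eta-b)\ge-C_2|\eta-b|^2,$$

by Taylor's formula if $|\eta-b|\le1/8$, and by boundedness otherwise. Choose $K\ge C_2+1$ so large that $|\eta_j-\zeta_j|\le K$ whenever $|\eta|\le C_1$. On that ball,

$$S(\eta,b):=q(\eta)-q(b)-n^{-1}\log p_b(\eta)\ge|\eta-b|^2.$$

Let $\chi\ge0$ be smooth, supported in $1/4<|b|<4$, and equal to 1 for $1/3\le|b|\le3$. The function

$$A(\eta)=n^{d/2}\int\chi(b)\,e^{n(q(b)-q(\eta))}p_b(\eta)\,db$$

has the form $(\hat\psi P)(\rho\eta)$, with knots in $T$.

Suppose first that $1/8\le|\eta|\le8$. There all derivatives of $S$ are bounded, and $S$ and $\nabla_\eta S$ vanish on the diagonal $\eta=b$. Hence $(\partial_\eta+\partial_b)^\beta S=O(|\eta-b|^2)$ for every $\beta$. The case $\beta=0$ gives $A\ge c$ for $1/2\le|\eta|\le2$. Derivatives in $b$ integrate to zero, so

$$|\partial^\beta A|=n^{d/2}\Big|\int(\partial_\eta+\partial_b)^\beta\big(\chi e^{-nS}\big)db\Big|\le Cn^{d/2}\int(1+n|\eta-b|^2)^{|\beta|}e^{-n|\eta-b|^2}db\le C.$$

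In the rest of the ball $|\eta|\le C_1$ we have $S\ge1/64$, so $|\partial^\beta A|\le C\rho^Ce^{-n/64}\le C$. Outside the ball, Bernstein's inequality $|\partial^\beta p_b|\le(2D)^{|\beta|}e^{C_0n}$ gives $|\partial^\beta A|\le C(\rho|\eta|)^Ce^{-cn|\eta|^\alpha}$. Thus $A$ is bounded in $\mathcal S$. ■

## 4. KNOTS ON ANALYTIC CURVES

In this section $d\ge2$ and $\alpha>1$. Translating $\psi$ by an imaginary vector multiplies $\hat\psi$ by a real exponential, and by convexity this produces a narrow peak. We will reach many imaginary translates from one set of real knots, by analytic continuation along a curve.

Let $\gamma$ be a holomorphic map of the unit disc into $\mathbb C^d$, smooth up to the boundary. For $|z_0|<1$ put

$$V(z_0)=\frac1{2\pi}\int_{|z|=1}|\gamma(z)-\gamma(z_0)|^2\,\frac{1-|z_0|^2}{|z-z_0|^2}\,|dz|.$$

**Lemma 3** *Let $\tau_1,\dots,\tau_\ell$ be distinct points of $[-1/2,1/2]$, let $z_0$ be a nonreal point of the disc, and let $K\ge1$. Write $D(z)=|\gamma(z)-\gamma(z_0)|$. There are numbers $c_j$ such that, for all $y\in\mathbb C^d$,*

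$$\Big|1-\sum_jc_je^{-i(\gamma(\tau_j)-\gamma(z_0))\cdot y}\Big|\le e^{KV(z_0)-\ell(1-|z_0|)/6}\max_{|z|=1}e^{D(z)|y|-KD(z)^2}.$$

**Proof:** Let $O$ be the outer function with $\log|O|=KD^2$ on the circle, so that $|O(z_0)|=e^{KV(z_0)}$. Let $\Pi(z)=\prod_j(z-\tau_j)/(1-\tau_jz)$. Since

$$1-\Big|\frac{z_0-\tau_j}{1-\tau_jz_0}\Big|^2=\frac{(1-\tau_j^2)(1-|z_0|^2)}{|1-\tau_jz_0|^2}\ge\frac{1-|z_0|}3,$$

we have $|\Pi(z_0)|\le e^{-\ell(1-|z_0|)/6}$.

Put $H(z)=e^{-i(\gamma(z)-\gamma(z_0))\cdot y}/(O(z)\Pi(z))$. Its Poisson integral

$$\frac1{2\pi i}\oint H(z)\frac{1-|z_0|^2}{(z-z_0)(1-\bar z_0z)}\,dz$$

is bounded in modulus by the maximum in the statement. It equals $H(z_0)$ plus the residues at the $\tau_j$. The residue at $\tau_j$ is $e^{-i(\gamma(\tau_j)-\gamma(z_0))\cdot y}$ times a number independent of $y$. Multiplication by $O(z_0)\Pi(z_0)$ gives the result. ■

We now need a curve that is real on the real axis, passes near many imaginary points, and has small $V$. For large $r$ put

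$$\lambda=1\quad(d\ge3),\qquad\lambda=\log r\quad(d=2).$$

**Lemma 4** *For every large $r$ there are an integer $M$, a map $\gamma$ as above which is real on $(-1,1)$ and satisfies $|\gamma|\le Cr$, and at least $cM/\lambda$ nonreal points $z_l$ with $|z_l|=1-1/M$, such that*

$$V(z_l)\le C\lambda^4,\qquad|\gamma(z_l)-iy_l|\le C.$$

*Here $y_l\in\mathbb R^d$, $cr\le|y_l|\le Cr$, and $|y_l-y_{l'}|\ge1$ for $l\ne l'$.*

**Proof:** Let $\chi\ge0$ be smooth, even, supported in $[-1,1]$, and of integral 1. For $0<\delta\le1/8$ define

$$\varphi_\delta(z)=\int\chi(v)\frac{e^{2\pi i\delta v}+z}{e^{2\pi i\delta v}-z}\,dv=1+2\sum_{j\ge1}\hat\chi(2\pi\delta j)z^j.$$

The series has real coefficients. It shows that $\varphi_\delta$ is smooth on the closed disc, with $|\varphi_\delta|\le C/\delta$ and $|\varphi_\delta'|\le C/\delta^2$. If $\operatorname{dist}(x,\mathbb Z)>\delta$, then

$$\varphi_\delta(e^{2\pi ix})=iF_\delta(x),\qquad F_\delta(x)=\int\chi(v)\cot\pi(x-\delta v)\,dv.$$

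For two such points, $\sin\pi(x-\delta v)$ and $\sin\pi(x'-\delta v)$ keep their signs for $|v|\le1$. The formula for a difference of cotangents therefore gives

$$|F_\delta(x)-F_\delta(x')|\ge|\sin\pi(x-x')|. \tag{6}$$

Moreover $F_\delta(x)\ge1$ for $\delta<x\le1/8$.

Let $\sigma=2/5$ if $d\ge3$, and $\sigma=1/2$ if $d=2$. Choose $J$ with $r/2<2^{\sigma J}\le r$, and put $M=2^J$. For $6\le j\le J$ let

$$\delta_j=c_0\big(2^{-j/20}+2^{-(J-j)/20}+1/J\big),$$

where the absolute constant $c_0$ is so small that $\sum\delta_j\le1/64$. With independent random vectors $Z_j$, uniform in $[-1,1]^d$, set

$$\gamma(z)=\sum_{j=6}^J2^{\sigma j}\,\varphi_{\delta_j}\big(z^{2^{J-j}}\big)\,Z_j,\qquad z_l=(1-1/M)e^{2\pi il/M}.$$

*Size and oscillation.* We have $|\gamma|\le C\sum2^{\sigma j+(J-j)/20}\le Cr$. For $z,z'$ in the closed disc and $X=M|z-z'|$,

$$|\gamma(z)-\gamma(z')|\le C\sum_j2^{\sigma j}\min\big(\delta_j^{-1},\,X\delta_j^{-2}2^{-j}\big).$$

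Use first $\delta_j^{-1}\le C2^{j/20}$. The sum is then bounded for $X\le1$. For $d\ge3$ it is at most

$$C\sum_j\min(2^{9j/20},X2^{-j/2})\le CX^{9/19}.$$

For $d=2$, the bound $\delta_j^{-1}\le CJ$ gives $CJ^{3/2}X^{1/2}$ instead. The Poisson kernel at $z_l$ is at most $2M/X^2$, where $X=M|z-z_l|\ge1$. Hence

$$V(z_l)\le C\int_1^{CM}X^{18/19-2}dX\le C\quad(d\ge3),\qquad V(z_l)\le CJ^3\int_1^{CM}\frac{dX}X\le CJ^4\quad(d=2).$$

*Imaginary points.* Call $l\in\{1,\dots,M/8\}$ good if $\operatorname{dist}(l/2^j,\mathbb Z)>\delta_j$ for $6\le j\le J$. At most $M\sum_j(2\delta_j+2^{-j})\le M/16$ indices fail, so at least $M/16$ are good. For these, $\gamma(e^{2\pi il/M})=iy_l$ with

$$y_l=\sum_j2^{\sigma j}F_{\delta_j}(l/2^j)Z_j\in\mathbb R^d,$$

and $|\gamma(z_l)-iy_l|\le C$.

*Separation.* The coefficient of $Z_J$ in $y_l$ is at least $r/2$. So $|y_l|<r/8$ has probability at most $4^{-d}$. For good $l\ne l'$, take $j$ with $2^{j-2}<|l-l'|\le2^{j-1}$. If $j\ge6$, then by (6) the coefficient of $Z_j$ in $y_l-y_{l'}$ has modulus at least $2^{\sigma j}/\sqrt2$. It follows that

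$$\Pr(|y_l-y_{l'}|\le1)\le C|l-l'|^{-\sigma d},$$

and this is trivial if $j<6$. The sum over $l'$ is at most $C_1\lambda$.

By Markov's inequality, each good $l$ has probability at least $1/2$ of satisfying $|y_l|\ge r/8$ and having at most $4C_1\lambda$ other points $y_{l'}$ within distance 1. Fix a realization in which at least half of the good indices do so. A maximal separated subfamily of these has at least $cM/\lambda$ members. ■

**Lemma 5** *Let $\rho$ be large, $r=\sqrt n$, $w=\rho/r$ and $m\ge1$. There is a random set $T$ of at most $Cm\lambda^5r^d$ knots with the following property. For each $b$ with $1/4\le|b|\le4$, with probability at least $1-e^{-m}$, the set $T$ carries a peak of width $w$ at $\rho b$, over the closed unit ball.*

**Proof:** Put $Y=r\nabla q(b)$ and

$$B(y)=Q(\rho b+wy)-Q(\rho b)-Y\cdot y.$$

We first show that

$$B(y)\ge c|y|^2(1+|y|/r)^{\alpha-2}. \tag{7}$$

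Write $y=rXe$ with $|e|=1$. Then $B/n=\int_0^X(X-t)\,\partial_e^2q(b+te)\,dt$. By (3), the range $t\le1/8$ contributes at least $c\min(X^2,X)$. The second derivative can be negative only where $|b+te|\le C/\rho$, and there it is at least $-C\rho^{2-\alpha}$. That part occurs only if $X\ge1/8$, and contributes at least $-CX\rho^{1-\alpha}$. Thus $B/n\ge c\min(X^2,X)$ for large $\rho$. For large $X$, (4) gives $B/n\ge cX^\alpha$. This proves (7).

Taking $y=-rb$ gives $\nabla q(b)\cdot b\ge q(b)-q(0)\ge c$, so $cr\le|Y|\le Cr$. Also, every derivative of $B$ is bounded by a fixed polynomial in $|y|$. For $|y|\le r/8$ this follows from Taylor's formula and $n=r^2$. For larger $|y|$ it follows from $\rho\le C|y|^2$.

Take $\gamma$ from Lemma 4. Let $\Lambda$ be a uniformly random orthogonal matrix, multiplied by an independent scalar uniform in $[1/C_2,C_2]$. If $C_2$ is a large constant, $\Lambda^{-1}Y$ has density at least $cr^{-d}$ on the disjoint balls of radius $1/2$ about the $y_l$. Hence, with probability at least $\pi_0=cM/(\lambda r^d)$, some $l$ satisfies

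$$|{-i\Lambda\gamma(z_l)}-Y|\le C. \tag{8}$$

We always have $|\Lambda\gamma(z)-\Lambda\gamma(z_l)|\le C_3r$. There is a constant $K\ge1$ such that

$$\max_{0\le D\le C_3r}\big(D(|y|+1)-KD^2\big)\le B(y)/2+C. \tag{9}$$

Indeed, if $|y|/r$ exceeds a large constant, the left side is at most $C_3r(|y|+1)\le B(y)/2$, by (7) and $\alpha>1$. Otherwise $B\ge c|y|^2$, and the left side is at most $(|y|+1)^2/(4K)$.

Apply Lemma 3 to $\Lambda\gamma$ and $z_l$, with this $K$ and with $\ell=\lceil CM\lambda^4\rceil$ fixed nodes. Choose $C$ so that the factor in front of the maximum is at most $1/4$. Let $\Delta(y)$ be the entire function estimated in that lemma. Then $|\Delta|\le e^{1/4}/4<1/2$ for $|y|\le1$. By Cauchy's inequalities and (9), $|\partial^\beta\Delta(y)|\le C_\beta e^{B(y)/2}$ for real $y$.

The sum

$$P(\xi)=e^{Q(\rho b)}\sum_jc_je^{-i\Lambda\gamma(\tau_j)\cdot(\xi-\rho b)/w}$$

has the real knots $\Lambda\gamma(\tau_j)/w$, which do not depend on $b$ or $l$. It satisfies

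$$(\hat\psi P)(\rho b+wy)=e^{-B(y)}\,e^{(-i\Lambda\gamma(z_l)-Y)\cdot y}\,(1-\Delta(y)).$$

By (7), $B(y)\ge c|y|^{\min(\alpha,2)}-C$. So this function is a peak whenever (8) holds.

Finally, let $T$ be the union of the knots obtained from $\lceil m/\pi_0\rceil$ independent choices of $\Lambda$. The probability that (8) fails for all of them is at most $e^{-m}$, and $\#T\le2m\ell/\pi_0\le Cm\lambda^5r^d$. ■

## 5. LOWER BOUNDS

Let $1\le p\le2$ and $0<s\le k$. Denote by $e_N$ the supremum of $E_N(f)_p$ over the $f\in L_p$ supported in $I$ with $\omega_k(f,t)_p\le t^s$ for all $t>0$.

Fix a function $\phi$ of integral 1 which is a product of smooth, even, nonnegative functions supported in $[-1/4,1/4]$. Then $\hat\phi\ge c_0>0$ on $[-2\pi,2\pi]^d$.

**Lemma 6** *We have $e_N\ge cN^{-s/\alpha}$. If $d\ge2$ and $\alpha>1$, then also $e_N\ge cN^{-2s/(\alpha d)}$.*

**Proof:** Let $f(x)=\rho^d\phi(\rho x)$ with $\rho$ large, and let $p'$ be the exponent conjugate to $p$. Then $\omega_k(f,t)_p\le C\rho^{s+d/p'}t^s$. Suppose that a network with $N$ knots satisfies $\|f-u\|_p\le\epsilon\rho^{d/p'}$, where $\epsilon$ is a small constant. We show that $N\ge cn$, and in the second case that $N\ge cn^{d/2}$. Choosing $\rho$ just large enough to violate these inequalities gives $e_N\ge c\rho^{-s}$, as required.

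Put $U(\eta)=\hat u(\rho\eta)=e^{-nq(\eta)}P(\rho\eta)$. The Hausdorff–Young and Hölder inequalities give

$$\int_{|\eta|\le1}|U-\hat\phi|^2\le C\epsilon^2. \tag{10}$$

By (4) there are $c_1,\tau>0$ such that $q\le c_1$ for $|\eta|\le2\tau$, and $q\ge2c_1$ for $1/2\le|\eta|\le1$. Write (10) in polar coordinates. If $\epsilon$ is small, we obtain a unit vector $e$ such that $|U(te)|\le2$ on a set $E\subset[\tau,2\tau]$ of measure at least $\tau/2$, and $|U(te)|\ge c_0/2$ for some $t\in[1/2,1]$.

Nazarov's inequality [15] states that a sum $F$ of $N$ exponentials with purely imaginary exponents satisfies $\sup_{[0,1]}|F|\le(C/|E|)^{N-1}\sup_E|F|$ for measurable $E\subset[0,1]$, with $C$ absolute. Applied to $F(t)=P(\rho te)$, it gives $c_0e^{c_1n}\le4(2C/\tau)^{N-1}$. Hence $N\ge cn$.

Now assume (3), and fix a ball $\Omega\subset\{1/2\le|\eta|\le1\}$. On $\Omega\times\Omega$,

$$W(\eta,\eta')=\tfrac12q(\eta)+\tfrac12q(\eta')-q\big(\tfrac{\eta+\eta'}2\big)\asymp|\eta-\eta'|^2.$$

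Let $H_U$ be the operator on $L_2(\Omega)$ with kernel

$$U\big(\tfrac{\eta+\eta'}2\big)e^{-nW}=P\big(\rho\tfrac{\eta+\eta'}2\big)\,e^{-nq(\eta)/2}\,e^{-nq(\eta')/2}.$$

Its rank is at most $N$. Define $H$ by the kernel on the left, with $\hat\phi$ in place of $U$. Direct integration, Schur's test and (10) give, respectively,

$$\|H\|_{HS}^2\ge cn^{-d/2},\qquad\|H\|\le Cn^{-d/2},\qquad\|H-H_U\|_{HS}^2\le C\epsilon^2n^{-d/2}.$$

The rank bound implies $\|H-H_U\|_{HS}^2\ge\|H\|_{HS}^2-N\|H\|^2$. For small $\epsilon$ this forces $N\ge cn^{d/2}$. ■

**Lemma 7** *We have $e_N\ge cN^{-s/d}$.*

**Proof:** Let $D$ be the least integer with $D^d>N$. Put $m=C_1D$ and $M=m^d$. The large integers $C_1$ and $K$ will be fixed in this order. For each of the $K^M$ vectors $v\in\{1,\dots,K\}^M$ let

$$f_v(x)=\sum_{j\in\{0,\dots,m-1\}^d}v_j\,\phi(mx-j).$$

These functions are supported in $I$, and $\omega_k(f_v,t)_p\le C(mt)^s$. It is enough to contradict the assumption that each $f_v$ is within a small constant $\epsilon$ of a network $u_v$ with $N$ knots.

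*Reading the coefficients.* Let $\theta$ be smooth, real, even and supported in $(-2\pi,2\pi)^d$, with $\sum_l\theta(\xi+2\pi l)=1$. Define $\phi^*$ by $\widehat{\phi^*}=\theta/\hat\phi$. The integer translates of $\phi$ and $\phi^*$ are biorthogonal. For $\vartheta\in[-\pi,\pi]^d$ put

$$b_j(h)=M\int h(x)\phi^*(mx-j)\,dx,\qquad\ell_j(h)=\sum_{l\in\mathbb Z^d}e^{-i\vartheta\cdot l}\,b_{j+ml}(h).$$

We use $\ell_j$ only for $j\in\{0,\dots,m-1\}^d$. Then $\ell_j(f_v)=v_j$. By Parseval's identity and $p\le2$, the average over $\vartheta$ of $M^{-1}\sum_j|\ell_j(h)|$ is at most

$$\Big(M^{-1}\sum_{j\in\mathbb Z^d}|b_j(h)|^p\Big)^{1/p}\le C\|h\|_p.$$

If $\epsilon$ is small, we can therefore fix one $\vartheta$ such that, for at least half of the vectors $v$,

$$\sum_j|v_j-\ell_j(u_v)|\le M/2. \tag{11}$$

If $\hat u=\hat\psi P$, Poisson's formula shows that $\ell_j(u)$ is a fixed linear function of the vector $X$ with entries $X_e=P(2\pi e+\vartheta)$, $e\in G=\{-m,\dots,m\}^d$.

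*An algebraic constraint.* Since $D^d>N$, some polynomial $g(z)=\sum g_\beta z^\beta$, with $\beta\in\{0,\dots,D-1\}^d$ and $\sum|g_\beta|^2=1$, vanishes at the points $e^{-2\pi it}$, taken coordinatewise, for all knots $t$ of $P$. Consequently

$$\sum_\beta g_\beta X_{e+\beta}=0\quad\text{whenever }e+\{0,\dots,D-1\}^d\subset G.$$

These equations and the normalization define a real algebraic set $\mathcal V$ of pairs $(g,X)$, by quadratic equations in at most $CM$ real variables. For fixed $g$ the equations in $X$ are independent, because the Laurent polynomials $z^eg(z)$ are. Hence, if $C_1$ is large,

$$\dim\mathcal V\le2D^d+2dD(2m+1)^{d-1}\le M/2.$$

*Counting.* We use the following bound from [16]. On a real algebraic set of dimension $k'$ in $\mathbb R^{k''}$, defined by polynomials of degree at most 2, any $S$ polynomials of degree at most 2 realize at most $2\cdot3^{k''-1}\sum_{j\le k'}\binom Sj4^j$ sign patterns.

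Apply it to the functions $\operatorname{Re}\ell_j-h-\frac12$, $h=1,\dots,K$, so that $S=MK$. There are at most $C^MK^{M/2}$ patterns, with $C$ independent of $K$. The pattern of $u_v$ determines the vector $v'\in\{1,\dots,K\}^M$ nearest to $(\operatorname{Re}\ell_j(u_v))_j$, with ties rounded down. By (11), $\sum|v_j-v_j'|\le M$, and at most $8^M$ integer vectors $v$ satisfy this for a given $v'$. Thus $K^M/2\le(8C)^MK^{M/2}$, which is false for large $K$. ■

## 6. MAIN RESULT

**Theorem 1** *Let $\psi$ be a kernel of order $\alpha$ on $\mathbb R^d$, in the sense of section 2, and let*

$$\nu=\max\{d,\ \alpha,\ \alpha d/2\}.$$

*Let $k\ge1$ and $N\ge2$ be integers, let $1\le p\le\infty$, and let $f\in L_p$ vanish outside $[-1,1]^d$.*

*(i) If $d=1$, or $\alpha\le1$, or $d\ge3$ and $p=2$, then*

$$E_N(f)_p\le C\,\omega_k(f,N^{-1/\nu})_p.$$

*(ii) If $d=2$ and $p=2$, the same bound holds with $N/\log^5N$ in place of $N$ on the right.*

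*(iii) In all cases, $E_N(f)_p\le C_\epsilon\,\omega_k(f,N^{-1/\nu+\epsilon})_p$ for every $\epsilon>0$.*

*(iv) If $p\le2$ and $0<s\le k$, then for each $N$ some such $f$ satisfies $\omega_k(f,t)_p\le t^s$ for all $t>0$, and*

$$E_N(f)_p\ge cN^{-s/\nu}.$$

**Proof:** Part (iv) follows from Lemmas 6 and 7. Note that $\alpha d/2\le\max(d,\alpha)$ when $d=1$ or $\alpha\le1$.

*One band.* Let $\rho\ge1$ be a power of two. Let $\mu$ be bounded in $\mathcal S$ and supported in $1/2\le|\eta|\le2$, or in $|\eta|\le2$ if $\rho=1$. For $h\in L_p$ supported in $2I$, define $h_\rho$ by $\hat h_\rho=\mu(\cdot/\rho)\hat h$. We claim that for $L\ge1$ there is a network $u$ with

$$\|h_\rho-u\|_p\le C_\kappa L^{-\kappa}\|h\|_p\quad\text{and at most}\quad C\lambda^5L^{2d+1}\rho^\nu\ \text{knots}. \tag{12}$$

Here $\kappa$ is arbitrary, and $\lambda=1$ unless $d=2$ and $\alpha>1$, when $\lambda\le C\log2\rho$. If $d\ge2$, $\alpha>1$ and $p\ne2$, the claim is made only for $L\ge\rho^\delta$, with any fixed $\delta>0$.

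For bounded $\rho$, the set $T=\{0\}$ carries the peak $\hat\psi(\rho y)$, and Lemma 1 with $\theta=\mu$ gives (12).

If $d=1$ or $\alpha\le1$, use Lemmas 1 and 2 with $\theta=\mu$ and $w=\rho$. Increase $L$ by a factor of at most two, so that $2\pi/L$ is an integer power of two. Then $T+\Gamma$ lies in one lattice of spacing at least $c/(L\rho)$, and in a ball of radius $C(n+\rho+L)/\rho$. It has at most $CL^{2d}(n+\rho)^d\le CL^{2d}\rho^\nu$ points.

In the remaining case take $r$, $w$ and $T$ from Lemma 5. Choose a smooth $\theta_0\ge0$, supported in the unit ball, whose translates by $d^{-1/2}\mathbb Z^d$ sum to 1. For $\xi_j\in wd^{-1/2}\mathbb Z^d$ put

$$\theta_j(y)=\theta_0(y)\,\mu\big((\xi_j+wy)/\rho\big).$$

These functions are bounded in $\mathcal S$. Only $O(r^d)$ of them are nonzero, and for those $1/4\le|\xi_j|/\rho\le4$. Apply Lemma 1 at each such $\xi_j$ where Lemma 5 provides a peak, and add the networks. They all use the same set $T+\Gamma$, and

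$$\#(T+\Gamma)\le Cm\lambda^5r^d\big(L(w+L)\big)^d\le Cm\lambda^5L^{2d}(\rho+r)^d\le Cm\lambda^5L^{2d}\rho^\nu.$$

For $p=2$ take $m=L$. The points $\xi_j/w$ are separated, so the sum of the errors (5) is pointwise at most

$$C_\kappa\sum_l(L(1+|l|))^{-\kappa}|\hat h(\xi+Lwl)|.$$

For $\kappa>d$ its $L_2$ norm is at most $C_\kappa L^{-\kappa}\|h\|_2$. The omitted terms add up to $\Theta\hat h_\rho$, where $\Theta$ is the sum of the corresponding functions $\theta_0((\xi-\xi_j)/w)$. We have $0\le\Theta\le1$, and the expectation of $\Theta(\xi)$ is at most $e^{-L}$. For some realization, therefore, $\|\Theta\hat h_\rho\|_2^2\le Ce^{-L}\|h\|_2^2$. This proves (12) for $p=2$.

For any $p$ and $L\ge\rho^\delta$, take $m=C\log\rho\le C_\delta L$. By the union bound, some realization provides all the peaks. The total error is at most $C_\kappa r^dL^{-\kappa}\|h\|_p$, and $r^d$ is absorbed by increasing $\kappa$. The claim is proved.

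*All bands.* Let $R\ge1$ and $\omega=\omega_k(f,1/R)_p$. Since $f$ is supported in $I$,

$$\|f\|_p\le\omega_k(f,3)_p\le CR^k\omega.$$

Let $f_R=f*R^d\chi(R\,\cdot)$, where $\chi$ is smooth, is supported in $I$, has integral 1, and has vanishing moments of orders $1,\dots,2k-1$. The equivalence of $\omega_{2k}$ with the corresponding $K$-functional [19, Ch. 5], together with $\omega_{2k}\le2^k\omega_k$, gives

$$\|f-f_R\|_p\le C\omega,\qquad\|f_R\|_{W_p^{2k}}\le CR^{2k}\omega.$$

Define $h$ by $\hat h=(1+|\xi|^2)^k\hat f_R$. It is supported in $2I$, and $\|h\|_p\le CR^{2k}\omega$. A dyadic partition of unity gives

$$f_R=\sum_{\rho=1,2,4,\dots}\rho^{-2k}h_\rho,$$

with each $h_\rho$ of the form considered above. The terms with $\rho>R$ have total norm at most $CR^{-2k}\|h\|_p\le C\omega$, and we discard them.

For (i) and (ii), apply (12) to each $\rho\le R$, with $L=(R/\rho)^{1/(4d+2)}$ and $\kappa=(2k+1)(4d+2)$. The total error is at most

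$$C\sum_{\rho\le R}\rho^{-2k}(\rho/R)^{2k+1}\|h\|_p\le C\omega.$$

The number of knots is at most $C\sum_{\rho\le R}\lambda^5(R/\rho)^{1/2}\rho^\nu$. Since $\nu\ge1$, this is $O(R^\nu)$ in case (i) and $O(R^\nu\log^52R)$ in case (ii).

For (iii), take $L=R^\delta$ and $\kappa=2k/\delta$, with $\delta$ small. The error is again at most $C\omega$, and there are $O(R^{\nu+(2d+2)\delta})$ knots.

In each case choose $R$ as large as $N$ permits. Bounded values of $N$ are covered by $u=0$. ■

In (iii), and in (i) when $d=1$ or $\alpha\le1$, the knots do not depend on the signal and the coefficients depend on it linearly.

Bounded variation corresponds to $s=k=p=1$. On the line, the worst-case $L_1$ error for such signals is thus of exact order $N^{-1/\max(1,\alpha)}$. Within our class, the $O(1/N)$ accuracy sought in [1] is attainable with a fixed kernel precisely when $\alpha\le1$. The hyperbolic secant attains it, and the Gaussian does not. In dimension $d\ge3$, on the other hand, every kernel of order $\alpha\le2$ attains the order $N^{-s/d}$ in $L_2$, while a kernel of order $\alpha>2$ gives exactly $N^{-2s/(\alpha d)}$.

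The theorem counts translates only. The sum of the moduli of the coefficients must be at least $|\hat u|/\hat\psi$ at every frequency, so no numerical stability is claimed. Kernels whose Fourier transform is not smooth, such as the inverse multiquadric, are not covered. We have not determined whether the logarithm in (ii) or the $\epsilon$ in (iii) can be removed, and no lower bound is proved for $p>2$.
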